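# The Fixed Point Kalman Filter without a Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Van Roy proved that the fixed point Kalman filter converges when states come from a stationary Markov chain and the gain matrix converges. We remove both hypotheses. Take $K$ basis functions on a finite state space, step sizes $a/t$, and an operator that contracts by a factor $\alpha$ along the sample path. If $a(1-\alpha)>(K-1)/(2K)$, the filter converges exactly when an ordinary Kalman filter supplied with ideal targets does. Visit frequencies may oscillate forever, or vanish at any rate. The threshold cannot be lowered. A second theorem treats general step sizes and bounded gains, and contains the theorem of Choi and Van Roy.

**Key Words:** Kalman filter, nonstationary sampling, optimal stopping, recursive least-squares, temporal-difference learning.

## 1 Introduction

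This paper addresses the following question:

> Can a fixed point be approximated by recursive least-squares when the sampled states have no long-run frequencies, and some are visited arbitrarily less often than others?

### 1.1 The Fixed Point Kalman Filter

Let $S$ be a finite set and $F$ an operator on $\Re^{|S|}$. Let $\Phi$ be an $|S|\times K$ matrix of basis functions, whose rows $\phi(x)'$ we call features. Given states $x_1,x_2,\ldots$, let $N_t(x)$ be the number of visits to $x$ up to time $t$, and put

$$\phi_t=\phi(x_t),\qquad A_t=\sum_{s=1}^t\phi_s\phi_s',\qquad L_t=A_t/t .$$

The fixed point Kalman filter of Choi and Van Roy [4] is

$$r_{t+1}=r_t+\gamma_tH_t\phi_t\big(y_t(r_t)-\phi_t'r_t\big),\tag{1}$$

where the target $y_t(r)$ is a noisy sample of $(F\Phi r)(x_t)$. The versions they propose use the pseudo-inverse $H_t=L_t^\dagger$, with $\gamma_t=1/t$ or $\gamma_t=a/(a+t)$.

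Their main result [4, Theorem 2] assumes a stationary, irreducible, aperiodic chain, with $F$ a contraction in the Euclidean norm weighted by the invariant distribution $\pi$. It also requires $H_t\to(\Phi'D\Phi)^{-1}$, where $D=\operatorname{diag}(\pi)$, and a bound on the increments of $H_t$. For nonincreasing step sizes with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, it shows that $\Phi r_t$ converges almost surely to the fixed point of $\Pi F$. Here $\Pi$ is the $\pi$-weighted projection onto the span of the basis functions.

### 1.2 Sampling without a Steady State

Stationarity is lost as soon as the user decides where to sample.

**Example 1 (Optimal Stopping with Chosen Restarts).** Let $P$ be a transition matrix and $R$ a stopping reward. Let $\partial$ be an absorbing terminal state with $R(\partial)=0$ and $\phi(\partial)=0$. The continuation value $Q^*$ is the fixed point of $FQ=\alpha P\max(R,Q)$. Draw a successor $x_t^+$ from $P(x_t,\cdot)$ and use

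$$y_t(r)=\alpha\max\big(R(x_t^+),\phi(x_t^+)'r\big).$$

Set $x_{t+1}=x_t^+$ unless $x_t=\partial$. In that case a new episode starts at a state chosen by any rule based on the past. The matrices $L_t$ need not converge, and $H_t=L_t^\dagger$ need not be bounded.

### 1.3 Earlier Work

Convergence theory for algorithms like (1) has advanced in several directions since [4]. It now covers Newton-type gains for optimal stopping [3], general Markov noise [1], noise that obeys only a law of large numbers [10], and ergodic non-Markov data [5]. It also covers step sizes that are not square summable [9] and gives almost sure rates [11]. These results all rest on long-run averages of the data. Walton [18] allows a slowly changing chain, but only with lookup tables.

Two older theories need no such averages. For lookup tables, asynchronous Q-learning converges if every entry is updated infinitely often [16]. For ordinary regression, Lai and Wei [7] prove consistency when $\lambda_{\min}(A_t)\to\infty$ and $\log\lambda_{\max}(A_t)=o(\lambda_{\min}(A_t))$. Extended least-squares has a similar theory under a positive real condition [8, 12], whose counterpart for (1) is $a(1-\alpha)>1/2$. Our first theorem allows general features and nonlinear bootstrapped targets, yet needs only infinitely many visits.

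Several of our tools are borrowed. The energy $e'A_te$ and the log-determinant estimate come from [7, 8]. Removing noise by subtracting an auxiliary recursion follows [16], and telescoping along a trajectory is in the spirit of [13]. Lemma 1 is a known bound on weighted projections [14, 15], and separating weights by scale resembles layered least-squares [17]. Appendix B uses the ODE method [6] with the rescaling of [2].

### 1.4 Contributions and Organization of the Paper

The paper makes three contributions.

1. Above the threshold $(K-1)/(2K)$, the limiting error of (1) is within constant factors of that of an ideal Kalman filter. No rate of excitation is required (Theorem 1).
2. For bounded gains, convergence holds with general step sizes, and also at the threshold (Theorem 2). This includes [4, Theorem 2].
3. Below the threshold, the filter can diverge without any noise (Theorem 4).

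Section 2 states the two deterministic theorems and derives their probabilistic form, Theorem 3. Section 3 gives the counterexample, and Section 4 concludes. Theorems 1 and 2 are proved in the appendices.

## 2 Convergence Theorems

We write $|\cdot|$ for the Euclidean norm. Fix $\alpha\in[0,1)$ and $r^*\in\Re^K$, and define

$$\xi_t=y_t(r^*)-\phi_t'r^*,\qquad \delta_t(e)=y_t(r^*+e)-y_t(r^*),$$

$$\Delta_t(e)=(\phi_t'e)\,\delta_t(e)-\alpha(\phi_t'e)^2 .$$

### 2.1 A General Convergence Theorem

Here the states and targets form an individual sequence, with no probability model. The first assumption makes the targets regular and the weights identifiable.

**Assumption 1** *Each $y_t$ is $\ell$-Lipschitz, and the sequence $y_t(0)$ is bounded. The features of the states visited infinitely often span $\Re^K$.*

Thus $A_t$ is eventually invertible and $A_t^{-1}\to0$, possibly very slowly. The second assumption says that the targets contract along the path. Let $n_t(e)$ be the number of times $s\le t$ with $\phi_s'e\ne0$.

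**Assumption 2** *There are $C_0<\infty$ and $p\in(0,1)$ such that, for all $e$ and all $m\le t$,*

$$\sum_{s=m}^t\Delta_s(e)\le C_0|e|^2\,n_t(e)^p .$$

**Example 2 (Targets Evaluated at the Next State).** Suppose $y_t(r)=g_t(\phi_{t+1}'r)$, with each $g_t$ $\alpha$-Lipschitz. Then

$$\Delta_t(e)\le\tfrac\alpha2\big((\phi_{t+1}'e)^2-(\phi_t'e)^2\big).\tag{2}$$

The sum telescopes, so Assumption 2 holds for every sequence of states and every $r^*$. This covers Example 1. It also covers on-policy targets for state-action pairs, however the actions are chosen.

Our benchmark is the ordinary Kalman filter supplied with the ideal targets $y_s(r^*)$:

$$\bar r_{t+1}=A_t^\dagger\sum_{s=1}^t\phi_s\,y_s(r^*).$$

**Theorem 1** *Let Assumptions 1 and 2 hold. Let $H_t=L_t^\dagger$ and $t\gamma_t\to a<\infty$, where*

$$a(1-\alpha)>\frac{K-1}{2K}.\tag{3}$$

*Then, from any initial vector, the sequence $r_t$ is bounded and*

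$$C^{-1}\limsup_t|\bar r_t-r^*|\;\le\;\limsup_t|r_t-r^*|\;\le\;C\limsup_t|\bar r_t-r^*|,$$

*where $C$ depends only on $\Phi,\ell,a,\alpha$. In particular, $r_t\to r^*$ if and only if $\bar r_t\to r^*$.*

For $\gamma_t=1/t$, condition (3) reads $\alpha<\frac12+\frac1{2K}$. The choice $a=1/(2(1-\alpha))$ works in every dimension.

### 2.2 General Step Sizes and Gains

When the gains are bounded, the step sizes can be much more general.

**Assumption 3** *The step sizes are nonincreasing, $\gamma_t\to0$, and $\sum\gamma_t=\infty$. The sequence $H_t$ is bounded and $H_tL_t\to I$. There is $T_0$ such that $\sum_{s=m}^n\gamma_s\phi_s\phi_s'\succeq I$ whenever $m$ is large enough and $\sum_{s=m}^n\gamma_s\ge T_0$.*

Contraction and noise are now measured on the time scale of the step sizes.

**Assumption 4** *There is a sequence $\eta_m\to0$ such that, whenever $\sum_{s=m}^n\gamma_s\le1$,*

$$\sum_{s=m}^n\gamma_s\Delta_s(e)\le\eta_m|e|^2\ \text{ for all }e,\qquad\Big|\sum_{s=m}^n\gamma_s\phi_s\xi_s\Big|\le\eta_m .$$

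**Theorem 2** *Let Assumptions 1, 3 and 4 hold. Suppose that either*

*(i) $H_t$ converges, or*

*(ii) $a=\liminf t\gamma_t$ lies in $(0,\infty]$ and $a(1-\alpha)\ge(K-1)/(2K)$.*

*Then $r_t\to r^*$ from any initial vector.*

### 2.3 Convergence of the Fixed Point Kalman Filter

We now return to random samples. Given the history up to and including $x_t$, let $x_t^+$ have law $P(x_t,\cdot)$, and let

$$y_t(r)=(F\Phi r)(x_t)+w(r,x_t,x_t^+).$$

As in [4], $F\Phi r$ and $w(r,x,y)$ are Lipschitz in $r$, and $\sum_yP_{xy}w(r,x,y)=0$. For a distribution $d$, write $\|J\|_d^2=\sum_xd(x)J(x)^2$. We allow three sampling schemes, each with its own distributions $d_t$.

1. *Markov.* The matrix $P$ is irreducible, $x_{t+1}=x_t^+$, and $d_t=\pi$. The operator $F$ is an $\alpha$-contraction for $\|\cdot\|_\pi$.
2. *Adaptive.* The state $x_t$ is drawn from a distribution $d_t$ that depends arbitrarily on the past. The operator $F$ is an $\alpha$-contraction for each seminorm $\|\cdot\|_{d_t}$.
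3. *Episodic.* The data are those of Example 1, and $d_t$ is the point mass at $x_t$.

Let $D_t=\operatorname{diag}(d_t)$. Let $\Pi_t=\Phi A_t^\dagger\Phi'\operatorname{diag}(N_t)$ be the projection weighted by the visit counts.

**Theorem 3** *Under any of these schemes, the following hold almost surely on the event that the features of the states visited infinitely often span $\Re^K$.*

*(a) Let $H_t=L_t^\dagger$ and $t\gamma_t\to a<\infty$, with (3). Then, for every $r^*\in\Re^K$,*

$$r_t\to r^*\quad\Longleftrightarrow\quad\Pi_tF\Phi r^*\to\Phi r^*,$$

*and*

$$\limsup_t|r_t-r^*|\le C\|F\Phi r^*-\Phi r^*\|_\infty .$$

*The constant $C$ is deterministic and does not depend on the sampling rule.*

*(b) Let the step sizes be deterministic with $\sum\gamma_t^2<\infty$. Suppose that Assumption 3 holds, together with (i) or (ii). If $\Phi'D_t(F\Phi r^*-\Phi r^*)=0$ for all $t$, then $r_t\to r^*$.*

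**Proof:** Assumption 1 is immediate. Put

$$Z_t(x,y)=\mathbf 1\{x_t=x,\ x_t^+=y\}-d_t(x)P_{xy}.$$

We first show that, almost surely,

$$\sum_{s\le t}Z_s(x,y)=O\big(1+N_t(x)^{2/3}\big),\quad\text{and, in case (b), }\sum_t\gamma_tZ_t(x,y)\text{ converges.}\tag{4}$$

We use two standard facts. A square-integrable martingale with predictable variation $v_t$ is almost surely $O(1+v_t^{2/3})$, and a martingale bounded in $L^2$ converges. They apply directly to the differences $\mathbf 1\{x_t=x\}(\mathbf 1\{x_t^+=y\}-P_{xy})$, whose variation is at most $N_t(x)$.

It remains to treat $\mathbf 1\{x_t=x\}-d_t(x)$, which vanishes in the episodic scheme. In the adaptive scheme it is a martingale difference with variation at most $\sum_{s\le t}d_s(x)$. The first fact shows that this last sum is $O(1+N_t(x))$, and (4) follows.

In the Markov scheme, solve $\mathbf 1_x-\pi(x)=h-Ph$. The term becomes the martingale difference $h(x_{t+1})-(Ph)(x_t)$ plus $h(x_t)-h(x_{t+1})$. The latter has bounded partial sums, so its weighted series converges by Dirichlet's test. Since $N_t(x)/t\to\pi(x)>0$, (4) holds here too.

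Next, $\Delta_t(e)=|e|^2f_e(x_t,x_t^+)$, where $f_e$ is bounded uniformly in $e$ and $r^*$, and $f_e(x,\cdot)=0$ when $\phi(x)'e=0$. In the first two schemes, contraction and the Cauchy–Schwarz inequality give

$$\sum_{x,y}d_t(x)P_{xy}f_e(x,y)\le0 .$$

Hence $\Delta_t(e)\le|e|^2\sum_{x,y}Z_t(x,y)f_e(x,y)$. By (4), Assumption 2 holds for all $r^*$ at once, and in case (b) so does the first half of Assumption 4. In the episodic scheme both follow from (2), the latter by summation by parts.

For (b), the mean of $\phi_t\xi_t$ under the weights $d_t(x)P_{xy}$ is $\Phi'D_t(F\Phi r^*-\Phi r^*)=0$. So $\sum\gamma_t\phi_t\xi_t$ converges by (4), and Theorem 2 applies.

For (a), by (4) the noise terms $w(r^*,x_s,x_s^+)$ collected at $x$ sum to $O(1+N_t(x)^{2/3})$. Lemma 1 in Appendix A gives $|A_t^{-1}\phi(x)|\le\chi/N_t(x)$, and $A_t^{-1}\to0$. Therefore

$$\bar r_{t+1}-r^*=A_t^{-1}\sum_xN_t(x)\phi(x)(F\Phi r^*-\Phi r^*)(x)+o(1).$$

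The first term on the right has norm at most $\chi\|F\Phi r^*-\Phi r^*\|_\infty$, and $\Phi$ maps it to $\Pi_tF\Phi r^*-\Phi r^*$. Theorem 1 gives both claims. **qed**

Part (b) contains [4, Theorem 2]. In that setting $L_t\to\Phi'D\Phi$, and $\sum\gamma_t(\phi_t\phi_t'-\Phi'D\Phi)$ converges by (4). So Assumption 3 and (i) hold, and the condition on $r^*$ is $\Phi r^*=\Pi F\Phi r^*$. The bound on the increments of $H_t$ is not needed.

In Example 1, $\|F\Phi r-\Phi r\|_\infty\le(1+\alpha)\|\Phi r-Q^*\|_\infty$. Part (a) therefore gives

$$\limsup_t\|\Phi r_t-Q^*\|_\infty\le C'\min_r\|\Phi r-Q^*\|_\infty,$$

with one constant $C'$ for all restart rules that meet the spanning condition.

## 3 Divergence below the Threshold

With stationary sampling, every $a>0$ gives convergence. Without it, the threshold in Theorems 1–3 is best possible.

**Theorem 4** *Let $K\ge2$, $\gamma_t=a/t$ and $H_t=L_t^\dagger$, with $0<a(1-\alpha)<(K-1)/(2K)$. Let $FJ=\alpha J$ and $w=0$. There are features on $2K$ states and a deterministic order of visits with the following properties. Every state has positive lower frequency, and Assumptions 1–4 hold with $r^*=0$. Yet $r_t$ is unbounded for every $r_1$ outside a proper subspace.*

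**Proof:** Put $c=a(1-\alpha)$ and $\beta=1-2c$, so that $K\beta>1$. The recursion is

$$r_{t+1}=(I-cA_t^\dagger\phi_t\phi_t')r_t .$$

Each factor is invertible, because $c<1$ and $\phi_t'A_t^\dagger\phi_t\le1$.

*The schedule.* Let $b_j$ be the coordinate vectors, indexed modulo $K$, and let $\rho,N$ be large integers. Stage $j\ge1$ consists of two runs:

- $N\rho^{2(j-1)}$ visits to a state with feature $b_{j-1}+\rho^{1-K}b_j$;
- then $N\rho^{2j}$ visits to a state with feature $b_j$.

The run lengths grow geometrically, so all lower frequencies are positive. Hence $\lambda I\preceq L_t\preceq\Lambda I$ for some $\lambda,\Lambda>0$ and all large $t$, and

$$\sum_{s=m+1}^n\gamma_s\phi_s\phi_s'\succeq\frac an(A_n-A_m)\succeq a\Big(\lambda-\frac{\Lambda m}n\Big)I .$$

Concatenating such intervals gives Assumption 3. The other assumptions are immediate, since $\Delta_t=0$ and $\xi_t=0$.

*One run.* Consider $n$ consecutive visits to a feature $b$, starting from an invertible Gram matrix $A$, and let $h=b'A^{-1}b$. Since $(A+ibb')^{-1}b=A^{-1}b/(1+ih)$, the run maps

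$$r\mapsto r-(1-\kappa)\frac{A^{-1}bb'r}{h},\qquad\kappa=\prod_{i=1}^n\Big(1-\frac{ch}{1+ih}\Big)=(1+nh)^{-c}e^{O(h)}.\tag{5}$$

After stage $K$ we have $h\le2/N$. Below, $o(1)$ refers to $\rho,N\to\infty$, and all estimates are uniform in $j$.

*One stage.* Let $E_j$ be the diagonal matrix with $E_jb_i=\rho^ib_i$ for $j-K<i\le j$. At the end of stage $j\ge K$,

$$N^{-1}E_j^{-1}AE_j^{-1}=2I-b_jb_j'+o(1).$$

Indeed, the last $K$ second runs contribute $I$, and the last $K-1$ first runs contribute $I-b_jb_j'+o(1)$. The remaining runs form a vanishing geometric tail.

At the start of stage $j>K$, use the coordinates $v=E_{j-1}r$. The two runs add $(b_{j-1}+b_j)(b_{j-1}+b_j)'$ and $\rho^{2K}b_jb_j'$ to the normalized Gram matrix. In the first run $nh=3/2+o(1)$. By (5), it changes coordinate $j$ to

$$\tilde v_j=v_j-\tfrac\eta3(v_{j-1}+v_j)+o(1)|v|,\qquad\eta=1-(5/2)^{-c}>0 .$$

The Gram block on coordinates $j-1,j$ is now $\begin{pmatrix}2&1\\1&3\end{pmatrix}+o(1)$. In the second run, therefore, $nh=(2/5+o(1))\rho^{2K}$. That run multiplies coordinate $j$ by $\kappa$ and leaves the others $O(|v|)$. Passing from $E_{j-1}$ to $E_j$ multiplies coordinate $j$ by $\rho^K$. The new vector $v^+$ thus satisfies

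$$v_j^+=\big((5/2)^c+o(1)\big)\rho^{K\beta}\tilde v_j,\qquad|v^+-v_j^+b_j|=O(|v|).$$

*Growth.* Let $\mathcal K_j=\{v\neq0:|v-v_jb_j|\le\eta|v_j|/12\}$. For large $\rho$ and $N$, if $v\in\mathcal K_{j-1}$ then $v^+\in\mathcal K_j$ and

$$|v_j^+|\ge\tfrac\eta5\rho^{K\beta}|v_{j-1}|\ge2\rho|v_{j-1}| .$$

So $|b_j'r|$, evaluated at the end of stage $j$, at least doubles from each stage to the next. By invertibility, some $r_1$ leads into $\mathcal K_K$ at the end of stage $K$. The initial vectors with bounded iterates form a subspace, which is therefore proper. **qed**

## 4 Conclusion

The fixed point Kalman filter needs neither a steady state nor a convergent gain. Above the threshold $(K-1)/(2K)$, contraction along the path and infinitely many visits make it as reliable as least-squares with ideal targets. This gives a further reason for the large step sizes recommended in [4]: they secure stability when sampling is not stationary.

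Theorem 1 uses the finiteness of $S$, and its constant may be large. The case of equality in (3) is settled here only under the assumptions of Theorem 2. Off-policy targets, such as those of the queueing experiment in [4], need not contract along the path and are not covered in general.

## A Proof of Theorem 1

Constants $C$ depend only on $\Phi,\ell,a,\alpha$ and may change from line to line. We use two lemmas, proved in the subsections below.

**Lemma 1** ([14, 15]) *For each $\psi:S\to\Re^k$ there is $\chi<\infty$ with the following property. For all weights $N\ge0$ such that $\Gamma=\sum_xN(x)\psi(x)\psi(x)'$ is invertible, and all $v\in\Re^{|S|}$,*

$$\Big|\Gamma^{-1}\sum_xN(x)\psi(x)v(x)\Big|\le\chi\|v\|_\infty .$$

*In particular, $|\Gamma^{-1}\psi(x)|\le\chi/N(x)$.*

Grouping terms by state gives, for any scalars $v_s$,

$$\Big|A_t^{-1}\sum_{s\le t}\phi_sv_s\Big|\le\chi\max_{s\le t}|v_s|.\tag{6}$$

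**Lemma 2** *Let Assumptions 1 and 2 and condition (3) hold. Suppose $A_{t_0-1}$ is invertible and*

$$e_{t+1}=e_t+aA_t^{-1}\phi_t\big(\delta_t(e_t)-\phi_t'e_t+\epsilon_t\big),\qquad t\ge t_0.\tag{7}$$

*Let $\sigma_t=\max_{t_0\le s\le t}|e_s|$ and $\bar\epsilon_t=\max_{t_0\le s\le t}|\epsilon_s|$. Then $|e_t|\le\sigma_t/4+C\bar\epsilon_t$ for all large $t$.*

Let $\bar e_t=\bar r_t-r^*$, which is bounded by (6). For large $t$,

$$\bar e_{t+1}=\bar e_t+A_t^{-1}\phi_t(\xi_t-\phi_t'\bar e_t).$$

Set $e_t=r_t-r^*-a\bar e_t$. Since $\gamma_tH_t=t\gamma_tA_t^{-1}$, subtracting $a$ times this recursion from (1) gives (7), with

$$|\epsilon_t|\le C|\bar e_t|+\nu_t(1+|e_t|)$$

for some sequence $\nu_t\downarrow0$. If $t_0$ is large, Lemma 2 yields

$$|e_t|\le\sigma_t/2+C\sup_{s\ge t_0}|\bar e_s|+C\nu_{t_0}$$

for all large $t$. Hence $e_t$ is bounded. Letting $t\to\infty$ and then $t_0\to\infty$ gives $\limsup|e_t|\le C\limsup|\bar e_t|$, which proves the upper bound.

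For the lower bound, the same two recursions give

$$A_te_{t+1}-A_{t-1}e_t=\phi_tv_t,\qquad|v_t|\le C|r_t-r^*|+o(1).$$

Sum from a large $t_0$, and apply (6) together with $A_t^{-1}\to0$. This gives $\limsup|e_t|\le C\limsup|r_t-r^*|$. Since $a\bar e_t=r_t-r^*-e_t$, Theorem 1 follows. **qed**

### A.1 Proof of Lemma 1

For a $k$-element set $X\subseteq S$, let $\Psi_X$ have rows $\psi(x)'$, $x\in X$. By Cramer's rule and the Cauchy–Binet formula, the vector in the lemma is

$$\sum_{X:\,\det\Psi_X\ne0}\frac{(\det\Psi_X)^2\prod_{x\in X}N(x)}{\det\Gamma}\;\Psi_X^{-1}v_X .$$

The coefficients are nonnegative and sum to one, and there are finitely many sets $X$. **qed**

### A.2 Proof of Lemma 2

The idea is to control the most visited directions first, and then factor them out.

Call a subspace spanned by feature vectors a *flat*, including $\{0\}$. There are finitely many flats. Let $|e|_W$ be the length of the Euclidean projection of $e$ onto $W$, and define

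$$W_t(n)=\operatorname{span}\{\phi(x):N_{t-1}(x)\ge n\}.$$

We prove the following by induction on $k$.

> **Claim $k$.** For each $\theta>0$ there are $C_\theta$ and $n_0$ such that
> $$|e_t|_{W_t(n)}\le\theta\sigma_t+C_\theta\bar\epsilon_t$$
> whenever $t\ge t_0$, $n\ge n_0$ and $\dim W_t(n)\le k$. The constant $C_\theta$ depends only on $\theta,\Phi,\ell,a,\alpha$, while $n_0$ may also depend on the path and on $t_0$.

Claim 0 is trivial. Claim $K$ proves the lemma, because $W_t(n_0)=\Re^K$ for large $t$.

Assume Claim $k-1$, with a parameter $\theta'\le1$ to be chosen and $C_{\theta'}\ge1$. Fix $t$ and a large $n'$ with $\dim W_t(n')=k$. Let $n>n'$ be the least integer with $W_t(n)\ne W_t(n')$. Then $W_t(n-1)=W_t(n')$. The flats $W_s:=W_s(n)$, for $t_0\le s\le t$, are nondecreasing and have dimension less than $k$. Put

$$\sigma=\sigma_t+\bar\epsilon_t,\qquad\omega=\theta'\sigma_t+C_{\theta'}\bar\epsilon_t .$$

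The induction hypothesis gives $|e_s|_{W_s}\le\omega$. Below, $o(\cdot)$ refers to $n\to\infty$ and is uniform in $t$.

**Step 1: a reduced filter.** Let the columns of $B_s$ be an orthonormal basis of $W_s^\perp$, with one basis fixed for each flat. Define

$$\psi_s=B_s'\phi_s,\qquad\Gamma_s=B_s'A_sB_s,\qquad q_s=\psi_s'\Gamma_s^{-1}\psi_s .$$

Let

$$u_s=B_s(B_s'A_{s-1}B_s)^{-1}B_s'A_{s-1}e_s$$

be the $A_{s-1}$-orthogonal projection of $e_s$ onto $W_s^\perp$. Put $z_s=\phi_s'u_s$ and $V_s=u_s'A_{s-1}u_s$.

By Lemma 1, applied to the features $B_s'\phi(x)$, this projection has norm at most $C$. It fixes $W_s^\perp$, so

$$|u_s|\le C\sigma,\qquad|e_s-u_s|\le C|e_s|_{W_s}\le C\omega.\tag{8}$$

Multiply (7) by $B_s'A_s$ and use $B_s'A_{s-1}e_s=B_s'A_{s-1}u_s$. This shows that the $A_s$-orthogonal projection of $e_{s+1}$ onto $W_s^\perp$ is

$$\tilde u_{s+1}=u_s+B_s\Gamma_s^{-1}\psi_s\,g_s,$$

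where

$$g_s=\phi_s'(e_s-u_s)+a\big(\delta_s(e_s)-\phi_s'e_s+\epsilon_s\big).$$

By (8),

$$|g_s|\le C\sigma,\qquad\big|g_s-a(\delta_s(u_s)-z_s)\big|\le C\omega.\tag{9}$$

The vector $u_{s+1}$ is the $A_s$-orthogonal projection of $\tilde u_{s+1}$ onto $W_{s+1}^\perp\subseteq W_s^\perp$. Hence

$$V_{s+1}\le\tilde u_{s+1}'A_s\tilde u_{s+1}=V_s+z_s^2+2z_sg_s+q_sg_s^2.\tag{10}$$

Call a time $s\in[t_0,t)$ *active* if $\phi_s\notin W_s$. At all other times, $\psi_s$, $z_s$ and $q_s$ vanish. At an active time, $N_s(x_s)\le n$. So there are at most $|S|n$ active times, however large $t$ is. Lemma 1 gives $|\Gamma_s^{-1}\psi_s|\le C/N_s(x_s)$, whence

$$\sum_sq_s\le C\log n,\qquad\sum_s|\tilde u_{s+1}-u_s|\le C\sigma\log n.\tag{11}$$

**Step 2: contraction along the reduced iterates.** We show that, for every $t'\le t$,

$$\sum_{t_0\le s<t'}\Delta_s(u_s)\le\sigma^2o(n).\tag{12}$$

Let $h=n^{-(1-p)/2}$. Cut $[t_0,t')$ into intervals, starting a new one whenever $W_s$ changes or $u_s$ moves more than $h\sigma$ from its value $u$ at the start of the current interval. The flat changes at most $K$ times, so by (11) there are at most $Ch^{-1}\log n$ intervals.

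On each interval, replace $u_s$ by $u$. This changes $\Delta_s$ by at most $Ch\sigma^2$ at active times. At other times both values are zero. A state with $\phi(x)'u\ne0$ has its feature outside the current flat, so it has at most $n$ visits by the end of the interval. Assumption 2 therefore bounds the sum of $\Delta_s(u)$ over the interval by $CC_0\sigma^2n^p$.

The total is at most $C\sigma^2(hn+C_0h^{-1}n^p\log n)$, which proves (12).

**Step 3: the energy inequality.** Let $\beta=\max(0,1-2a(1-\alpha))$. Condition (3) says that $K\beta<1$. We have

$$z_s^2+2az_s(\delta_s(u_s)-z_s)\le\beta z_s^2+2a\Delta_s(u_s).$$

Also $V_{t_0}\le\|A_{t_0-1}\|\sigma^2=\sigma^2o(n)$. Summing (10), and using (9), (11) and (12), gives

$$V_{t'}\le\beta\sum_{t_0\le s<t'}z_s^2+Cn\sigma\omega+\sigma^2o(n).$$

Fix $M>1$ and put $m=n/M$, with $n\ge M$. Call an active time *late* if $N_s(x_s)>m$. The other active times number at most $|S|m$, and contribute at most $C\sigma^2m$ to the sum. At late times, the Cauchy–Schwarz inequality gives

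$$z_s^2\le q_s\,u_s'A_su_s\le q_sV_s+C\sigma^2q_s .$$

Using (11) again, for all $t'\le t$,

$$V_{t'}\le Cn\big(\sigma^2/M+\sigma\omega+\sigma^2o(1)\big)+\beta\sum_{\text{late }s<t'}q_sV_s.\tag{13}$$

**Step 4: the sum of the $q_s$.** We show that

$$\sum_{\text{late }s}q_s\le K\log M+C.\tag{14}$$

Define the truncated Gram matrix

$$\hat A_s=mI+\sum_x\min(N_s(x),n)\,\phi(x)\phi(x)' .$$

Truncation affects only features in $W_s$, so $B_s'\hat A_sB_s=\Gamma_s+mI$. At an active time, $\hat A_s=\hat A_{s-1}+\phi_s\phi_s'$. Hence

$$\psi_s'(\Gamma_s+mI)^{-1}\psi_s=\max_{0\ne v\in W_s^\perp}\frac{(\phi_s'v)^2}{v'\hat A_sv}\le\phi_s'\hat A_s^{-1}\phi_s\le\log\frac{\det\hat A_s}{\det\hat A_{s-1}} .$$

The matrices $\hat A_s$ are nondecreasing and lie between $mI$ and $CnI$. These terms therefore sum to at most $K\log M+C$.

Finally, $\Gamma_s^{-1}-(\Gamma_s+mI)^{-1}\preceq m\Gamma_s^{-2}$. By Lemma 1, the remaining part of $q_s$ is at most $Cm/N_s(x_s)^2$. Its sum over late times is at most $C|S|\,m\sum_{j>m}j^{-2}\le C$. This proves (14).

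**Step 5: closing the induction.** Gronwall's inequality, applied to (13) and (14), gives

$$V_t\le CnM^{K\beta}\big(\sigma^2/M+\sigma\omega+\sigma^2o(1)\big).$$

The flat $W_t(n')$ is spanned by features of states with $N_{t-1}(x)\ge n-1$. Each of them satisfies $(\phi(x)'u_t)^2\le V_t/(n-1)$. There are finitely many sets of features, so $|u_t|^2_{W_t(n')}\le CV_t/n$. With (8),

$$|e_t|_{W_t(n')}^2\le CM^{K\beta}\big(\sigma^2/M+\sigma\omega+\sigma^2o(1)\big)+C\omega^2 .$$

Use $\sigma\omega\le\theta'\sigma^2+\omega^2/\theta'$ and the definitions of $\sigma$ and $\omega$. For large $n$, the right side is at most

$$C\Big(M^{K\beta-1}+M^{K\beta}\big(\theta'+o(1)\big)\Big)\sigma_t^2+C(M,\theta')\,\bar\epsilon_t^{\,2},$$

where $C(M,\theta')$ does not depend on the path. Since $K\beta<1$, we can choose $M$ large, then $\theta'$ small, then $n_0$ large, so that the coefficient of $\sigma_t^2$ is at most $\theta^2$. Only the last choice depends on the path. Claim $k$ follows. **qed**

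## B Proof of Theorem 2

By Assumption 3, $H_t-L_t^{-1}\to0$, and $\lambda I\preceq L_t\preceq\Lambda I$ for some $\lambda,\Lambda>0$ and all large $t$. In this appendix $e_t=r_t-r^*$. Our Lyapunov function is

$$U(e,L)=\frac{e'Le}{(\det L)^{1/K}} .$$

The sequence $U_t=U(e_t,L_t)$ is within constant factors of $|e_t|^2$.

### B.1 Limiting Trajectories

Fix $\epsilon,T>0$. For a starting time $m$, let $\sigma=\max(|e_m|,\epsilon)$. For $\tau\in[0,T]$, define $s=s(\tau)$ by

$$\sum_{m\le i<s}\gamma_i\le\tau<\sum_{m\le i\le s}\gamma_i .$$

We have $|e_{s+1}-e_s|\le C\gamma_s(1+|e_s|)$, where constants may now depend on the path. By Gronwall's inequality, the Arzelà–Ascoli theorem and weak-* compactness, every sequence $m\to\infty$ has a subsequence along which:

- $e_s/\sigma$ converges uniformly to a Lipschitz function $e(\tau)$;
- $\phi_s\phi_s'$ and $\phi_s\delta_s(e_s)/\sigma$ converge weak-* in $L^\infty[0,T]$, to $\Sigma(\tau)\succeq0$ and $\zeta(\tau)$.

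By Assumption 4, $\phi_s\xi_s/\sigma$ converges weak-* to zero.

In case (i), $L_s$ converges to a constant $L$, and we set $\kappa=0$. In case (ii), write

$$L_s-L_{s-1}=\gamma_s\kappa_s(\phi_s\phi_s'-L_{s-1}),\qquad\kappa_s=\frac1{s\gamma_s}=\frac ms\cdot\frac1{m\gamma_s}.$$

Here $\kappa_s$ is bounded, and hence so is $s/m$. Thus $\kappa_s$ is a product of two bounded monotone functions of $\tau$. By Helly's theorem, along a further subsequence it converges pointwise, and so in $L^1$, to some $\kappa(\tau)\in[0,1/a]$. We may also assume that $L_s$ converges uniformly to a Lipschitz function $L(\tau)$.

In both cases, almost everywhere,

$$L\dot e=\zeta-\Sigma e,\qquad\dot L=\kappa(\Sigma-L),\qquad(1-1/K)\kappa\le2(1-\alpha).\tag{15}$$

Assumption 3 gives

$$\int_0^T\Sigma\,d\tau\succeq\lfloor T/(T_0+1)\rfloor I.\tag{16}$$

For any $v\in\Re^K$ and $h>0$, the Lipschitz property gives

$$\frac{(\phi_s'v)\delta_s(e_s)}\sigma\le\frac{\Delta_s(\sigma v)}{\sigma^2}+(\alpha+h)(\phi_s'v)^2+\frac{\ell^2}{4h}\Big|\frac{e_s}\sigma-v\Big|^2 .$$

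Integrate over subintervals and pass to the limit using Assumption 4. Do this for rational $v$ and $h$, extend by continuity, and minimize over $h$. For almost every $\tau$ and all $v$, we obtain

$$v'\zeta\le\alpha\,v'\Sigma v+\ell\,|e-v|\,(v'\Sigma v)^{1/2}.\tag{17}$$

This has three consequences. Taking $v=e$ gives $e'\zeta\le\alpha e'\Sigma e$. Taking $\pm v$ in the kernel of $\Sigma$ shows that $\zeta$ lies in the range of $\Sigma$. If $\Sigma e=0$, taking $v=e+h\zeta$ with $h\downarrow0$ gives $\zeta=0$.

### B.2 Decrease of the Lyapunov Function

**Lemma 3** *Along every limiting trajectory, $U$ is nonincreasing. There is a $T$, the same for all limiting trajectories, such that $U(T)<U(0)$ whenever $e(0)\ne0$.*

**Proof:** Where $e\ne0$, put $\mu=e'\Sigma e/e'Le$ and $\nu=\operatorname{tr}(L^{-1}\Sigma)$. These are a Rayleigh quotient and the trace of $L^{-1/2}\Sigma L^{-1/2}$. So $\mu\le\nu$, with equality only if $\Sigma$ is a multiple of $(Le)(Le)'$. By (15) and (17),

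$$\frac d{d\tau}\log U\le-\Big[2(1-\alpha)-\Big(1-\frac1K\Big)\kappa\Big]\mu-\frac\kappa K(\nu-\mu)\le0 .$$

Suppose $U(T)=U(0)>0$. Then both terms vanish almost everywhere, which leaves two possibilities at almost every time.

1. $\mu=0$. Then $\Sigma e=0$, $\zeta=0$, $\dot e=0$ and $\kappa\Sigma=0$.
2. $\mu>0$. Then $K\ge2$, $\kappa=\kappa^*:=2(1-\alpha)K/(K-1)$, and $\Sigma$ is a multiple of $(Le)(Le)'$.

In both cases, (15) shows that $\dot e$ is parallel to $e$, and that the derivative of $Le$ is parallel to $Le$. The directions of $e$ and $Le$ are therefore constant. Let $\hat e=e/|e|$.

If the second possibility has measure zero, then $\int\hat e'\Sigma\hat e=0$. Otherwise $K\ge2$, and we can fix a unit vector $v$ orthogonal to $Le$. Then $v'\dot Lv=-\kappa\,v'Lv$, so $\int\kappa\le\log(\Lambda/\lambda)$. Consequently,

$$\kappa^*\int_0^T\hat e'\Sigma\hat e=\int_0^T\big(\hat e'\dot L\hat e+\kappa\,\hat e'L\hat e\big)\le\Lambda\big(1+\log(\Lambda/\lambda)\big).$$

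Either conclusion contradicts (16) once $T$ is large. **qed**

Fix this $T$. Every sequence of starting times has a subsequence with a limiting trajectory, so Lemma 3 implies two facts. First,

$$\max_{\tau\le T}U_{s(\tau)}\le U_m+o(\sigma^2)\qquad\text{as }m\to\infty .$$

Second, there is $\theta<1$ such that $U_{s(T)}\le\theta U_m$ for all large $m$ with $|e_m|\ge\epsilon$.

Now iterate the map $m\mapsto s(T)$ from a large starting time. By the second fact, we reach a time with $|e_m|<\epsilon$. From then on, the two facts keep $U_t$ below $C\epsilon^2$, with $C$ independent of $\epsilon$. Since $\epsilon$ was arbitrary, $e_t\to0$. **qed**

## References

[1] Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I. and Meyn, S. 2021. "The ODE Method for Asymptotic Statistics in Stochastic Approximation and Reinforcement Learning," arXiv:2110.14427.

[2] Borkar, V. and Meyn, S. 2000. "The O.D.E. Method for Convergence of Stochastic Approximation and Reinforcement Learning," *SIAM Journal on Control and Optimization*, Vol. 38, pp. 447–469.

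[3] Chen, S., Devraj, A., Bušić, A. and Meyn, S. 2019. "Zap Q-Learning for Optimal Stopping Time Problems," arXiv:1904.11538.

[4] Choi, D. and Van Roy, B. 2006. "A Generalized Kalman Filter for Fixed Point Approximation and Efficient Temporal-Difference Learning," *Discrete Event Dynamic Systems*, Vol. 16, pp. 207–239.

[5] Kara, A. D. 2026. "Reinforcement Learning with Function Approximation for Non-Markov Processes," arXiv:2601.00151.

[6] Kushner, H. and Clark, D. 1978. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer.

[7] Lai, T. L. and Wei, C. Z. 1982. "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals of Statistics*, Vol. 10, pp. 154–166.

[8] Lai, T. L. and Wei, C. Z. 1986. "Extended Least Squares and Their Applications to Adaptive Control and Prediction in Linear Systems," *IEEE Transactions on Automatic Control*, Vol. 31, pp. 898–906.

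[9] Lauand, C. K. and Meyn, S. 2024. "Revisiting Step-Size Assumptions in Stochastic Approximation," arXiv:2405.17834.

[10] Liu, S. D., Chen, S. and Zhang, S. 2025. "The ODE Method for Stochastic Approximation and Reinforcement Learning with Markovian Noise," *Journal of Machine Learning Research*, Vol. 26.

[11] Liu, X., Xie, Z. and Zhang, S. 2026. "Almost Sure Convergence Rates of Stochastic Approximation and Reinforcement Learning via a Poisson-Moreau Drift," arXiv:2605.07104.

[12] Ljung, L. 1977. "On Positive Real Transfer Functions and the Convergence of Some Recursive Schemes," *IEEE Transactions on Automatic Control*, Vol. 22, pp. 539–551.

[13] Schapire, R. and Warmuth, M. 1996. "On the Worst-Case Analysis of Temporal-Difference Learning Algorithms," *Machine Learning*, Vol. 22, pp. 95–121.

[14] Stewart, G. W. 1989. "On Scaled Projections and Pseudoinverses," *Linear Algebra and Its Applications*, Vol. 112, pp. 189–193.

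[15] Todd, M. J. 1990. "A Dantzig–Wolfe-Like Variant of Karmarkar's Interior-Point Linear Programming Algorithm," *Operations Research*, Vol. 38, pp. 1006–1018.

[16] Tsitsiklis, J. N. 1994. "Asynchronous Stochastic Approximation and Q-Learning," *Machine Learning*, Vol. 16, pp. 185–202.

[17] Vavasis, S. and Ye, Y. 1996. "A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix," *Mathematical Programming*, Vol. 74, pp. 79–120.

[18] Walton, N. 2020. "An Adiabatic Theorem for Policy Tracking with TD-Learning," arXiv:2010.12848.
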